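\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tX}{\widetilde X}
\newcommand{\tY}{\widetilde Y}
\newcommand{\hb}{\widehat\beta}
\newcommand{\rem}{\mathfrak r}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}

\title{\bf Consistency and Minimax Rates of Robust Partial Least Squares in Spatial Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust functional partial least squares (RFPLS) alternates a partial least squares fit with case weights computed from its own residuals and scores. These implicit weights have been the obstacle to a consistency theory. We prove that, for Gaussian curves, the iterates started from zero reach the minimax rate after $O(\log n)$ reweightings. The result allows the customary redescending residual weights, a median scale updated at each step, symmetric unimodal errors without moments, and adversarial outliers in the response. It also shows when the spatial lag can be omitted in constructing the basis. The main tool is a stability inequality for partial least squares with the sharp constant $2/\sqrt3$. Against leverage points of bounded norm, we determine the exact worst-case order of the contamination error. This order is not minimax, and screening the curves restores the minimax order up to a logarithmic factor.
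\end{abstract}

\noindent\textit{Keywords}: conjugate gradients; functional partial least squares; minimax rate; partial robust M-regression; spatial autoregressive model.

\section{Introduction}

Regression of a scalar response on a curve is an ill-posed problem, and it is usually solved after reducing each curve to a few scores. The two standard reductions are functional principal components (Hall and Horowitz, 2007) and functional partial least squares, or PLS (Preda and Saporta, 2005; Delaigle and Hall, 2012). For areal data, a spatial lag of the response is added to the model (Huang et al., 2021).

Both reductions are sensitive to outliers. For PLS, a standard remedy is the partial robust M-regression of Serneels et al.\ (2005), which repeatedly refits PLS after downweighting observations with large residuals or large scores. Beyaztas and Shang (2022) gave its functional version, RFPLS. Beyaztas, Mandal and Shang (2024) brought RFPLS and the robust principal components of Bali et al.\ (2011) to the spatial model. They established Fisher consistency of the principal component method for curves of finite rank. For RFPLS they gave no theory, identifying the iteratively updated weights as the obstacle. Mutis et al.\ (2026) have since proposed a Fisher-consistent redescending M-estimator for the same model. We know of no consistency theorem for RFPLS, with or without spatial dependence.

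Unweighted PLS is much better understood through its equivalence with conjugate gradients. Rates for it and for closely related methods appear in Nemirovskii (1986), Blanchard and Kr\"amer (2016), Babii et al.\ (2024), Hucker and Rei\ss{} (2024) and Hucker et al.\ (2025). For a reweighted PLS algorithm in generalized linear models, Finocchio and Krivobokova (2023) conjecture bounds whose constants grow geometrically with the number of reweightings.

RFPLS presents difficulties of its own. It is not defined by minimizing a criterion, its weights redescend, and they depend on the whole estimated latent space. The error of one fit enters the next fit at first order. RFPLS with $K$ components does not even estimate the classical $K$-component PLS slope (Proposition~\ref{prop:fisher}), so it cannot be analysed as a vanishing perturbation of that method.

This study proves the following results for Gaussian curves.
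\begin{enumerate}
\item[1)] Started from zero, the iterates reach the minimax rate in prediction and in $\mathcal L^2$ after $O(\log n)$ steps, and all later iterates keep it. The constants do not depend on the number of steps or components.
\item[2)] Omitting the spatial lag multiplies the target by a positive scalar, which is immaterial for a basis. The additional error is governed by the variation of the diagonal of $(I-\rho W)^{-1}$.
\item[3)] RFPLS attains the minimax rate with polynomially fewer components than any basis computed from the curves alone.
\item[4)] A fraction $\epsilon$ of adversarial vertical outliers costs $\epsilon\sqrt{\log(1/\epsilon)}$ in prediction norm, which is optimal up to the logarithm. Leverage points of bounded norm cost exactly the larger order $\epsilon^{(2s+1)/(2s+2)}$, where $s$ is the smoothness of the slope. Screening the curves removes this loss.
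\end{enumerate}

The proof combines two constants. When residuals are scaled by their median, reweighting passes on at most $3/4$ of the current error, for every symmetric unimodal error law. A PLS fit amplifies such an inherited error by at most $2/\sqrt3$. The product is $\sqrt3/2<1$. The score weights are controlled by showing that they always belong to a class whose complexity is that of the linear functionals.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:est} defines the estimator and proves the stability inequality. Section~\ref{sec:cond} lists the conditions, Section~\ref{sec:cons} proves the main theorem, and Section~\ref{sec:lev} treats leverage points. Section~\ref{sec:conc} concludes. The Appendix contains a population lemma and a uniform convergence lemma.

\section{Model and notations}\label{sec:model}

Let $\mathcal H=\mathcal L^2(\mathcal I)$. For a positive semidefinite operator $A$, write $\|h\|_A^2=\ip h{Ah}$. The symbol $\preceq$ denotes the order of quadratic forms. The curves $X_1,\dots,X_n\in\mathcal H$, $n\ge3$, are centred and have covariance operator $\Gamma$, with eigenfunctions $\phi_j$ and eigenvalues $\mu_1\ge\mu_2\ge\dots>0$. The responses satisfy
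\begin{equation}
Y=\rho WY+\big(\ip{X_i}\beta\big)_{i\le n}+e,
\end{equation}
where $W$ is the spatial weight matrix. The case $\rho=0$ is ordinary scalar-on-function regression. Put $S=(I-\rho W)^{-1}$ and $d_i=S_{ii}$. Then
\begin{equation}
Y_i=d_i\ip{X_i}\beta+U_i,\qquad U_i=\sum_{j\ne i}S_{ij}\ip{X_j}\beta+\sum_jS_{ij}e_j.
\end{equation}
The mean and the variance of the diagonal are denoted by
\[
\bar d=n^{-1}\sum_id_i,\qquad \varpi^2=n^{-1}\sum_i(d_i-\bar d)^2.
\]
For $\lambda>0$, let $\Gamma_\lambda=\Gamma+\lambda I$ and $\|h\|_\lambda^2=\|h\|_\Gamma^2+\lambda\|h\|^2$. This norm controls both the prediction norm $\|h\|_\Gamma$ and the $\mathcal L^2$ norm.

We observe pairs $(\tX_i,\tY_i)$. They form an \emph{$(\epsilon,\ell)$-contamination} if they equal $(X_i,Y_i)$ outside a set $O$ such that
\begin{equation}\label{eq:cont}
|O|\le\epsilon n,\qquad n^{-1}\sum_{i\in O}\tX_i\otimes\tX_i\preceq\ell\,\Gamma_\lambda.
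\end{equation}
We take $\epsilon n$ to be an integer. The set $O$ and the replaced values may depend on the entire sample, and the replaced responses are unrestricted. The number $\ell$ measures the leverage of the outliers.

\section{Estimation}\label{sec:est}

\subsection{RFPLS basis}

Given case weights $w_i\in[0,1]$, define
\[
A=n^{-1}\sum_iw_i\tX_i\otimes\tX_i,\qquad b=n^{-1}\sum_iw_i\tY_i\tX_i.
\]
The first $K$ PLS basis functions span $\mathcal K_K=\operatorname{span}\{b,Ab,\dots,A^{K-1}b\}$, and the PLS slope minimizes $\|h\|_A^2-2\ip bh$ over $\mathcal K_K$ (Delaigle and Hall, 2012). Here $0\le K\le K^*$, where $K^*$ is the largest dimension these spaces attain.

Let $T_K$ be the compression of $A$ to $\mathcal K_K$. It is the weighted covariance matrix of the scores in an orthonormal basis. We retain
\begin{equation}\label{eq:rule}
K=\max\{j\le K^*:\ \tr(T_j^{-1})\le1/\lambda\}
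\end{equation}
components, the trace being zero for $j=0$, and write $\mathrm{PLS}_\lambda(A,b)$ for the resulting slope. The trace in \eqref{eq:rule} is the classical regularization parameter of conjugate gradients. Hucker et al.\ (2025) use it to stop a path interpolated between successive values of $K$; here $K$ is an integer.

Let $\omega$ be a weight function, let $a>0$, and let $\med$ denote the $\lceil n/2\rceil$th order statistic. The algorithm starts from $\hb_0=0$ and $\mathcal V_0=\{0\}$, and repeats the following steps for $k=0,1,\dots$
\begin{enumerate}
\item Compute the residuals $\widetilde r_i=\tY_i-\ip{\tX_i}{\hb_k}$ and the score vectors $z_i=(\ip{\tX_i}{h_j})_j$, where $(h_j)$ is any basis of $\mathcal V_k$.
\item Set
\[
w_i=\omega\Big(\frac{\widetilde r_i}{\med_j|\widetilde r_j|}\Big)\,\omega\Big(\frac{\|z_i\|}{a\med_j\|z_j\|}\Big),
\]
where a factor with zero denominator is taken to be one.
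\item Set $\hb_{k+1}=\mathrm{PLS}_\lambda(A,b)$ and $\mathcal V_{k+1}=\mathcal K_K$.
\end{enumerate}
The freedom in Step 1 covers NIPALS and SIMPLS scores, standardized or not. As in Beyaztas, Mandal and Shang (2024), the lag $\rho WY$ is not used. This is the iteration of Serneels et al.\ (2005) for centred data, with unit initial score weights, the score cut-off scaled by $a$, and the number of components given by \eqref{eq:rule}.

\subsection{Stability of a partial least squares fit}

The next theorem is deterministic. It separates a perturbation $\nu$, which will be the error inherited from the previous fit, from a weaker perturbation $\xi$, which will be the sampling noise.

\begin{theorem}\label{thm:stab}
Let $A\succeq0$ have finite rank, let $b=Au+A^{1/2}\nu+\xi$ lie in its range, and let $\hb=\mathrm{PLS}_\lambda(A,b)$. For an integer $m\ge1$, put
\[
\rem=\|(A+\lambda)^{-1/2}\xi\|+\lambda^m\|(A+\lambda)^{1/2-m}u\|.
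\]
There is a constant $K_m\ge1$, depending only on $m$, such that
\begin{equation}\label{eq:stab}
\|\hb-u\|_A\le\frac2{\sqrt3}\|\nu\|+K_m\rem,\qquad
\|\hb-u\|_{A+\lambda}\le K_m(\|\nu\|+\rem).
\end{equation}
The constant $2/\sqrt3$ cannot be reduced.
\end{theorem}

The orthogonality argument in Case 1 below is due to Nemirovskii (1986). The error decomposition of Hucker and Rei\ss{} (2024) leads to the constant $\sqrt2$. That would not suffice here, since $\sqrt2\cdot3/4>1$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Rescale so that $\lambda=1$. The component of $u$ in $\ker A$ contributes nothing to $\|\hb-u\|_A$ and at most $\rem$ to $\|\hb-u\|$, so we work on the range of $A$. Put
\[
y=A^{-1/2}b=f+\nu+\zeta,\qquad f=A^{1/2}u,\qquad \zeta=A^{-1/2}\xi.
\]
Integrals denote sums over an eigenbasis of $A$, with eigenvalue $x$; thus $\int F(x)y^2=\ip y{F(A)y}$. We have $\int\min(1,x)\zeta^2\le2\rem^2$, and $\int\exp(-cx)f^2\le C\rem^2$ for each fixed $c>0$.

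We use the standard description of conjugate gradients (Hanke, 1995). If $x_1<\dots<x_K$ are the eigenvalues of $T_K$ and $R(x)=\prod_j(1-x/x_j)$, then $A^{1/2}\hb=(1-R)y$. Among polynomials of degree at most $K$ equal to one at zero, $R$ minimizes $\int R^2y^2$. Hence
\begin{equation}\label{eq:orth}
\int xR(x)P(x)y^2=0\qquad\text{whenever }\deg P<K.
\end{equation}
Let $t=\sum_j1/x_j\le1$, with $x_1=\infty$ if $K=0$. Then $x_1\ge1/t\ge1$, and on $[0,x_1]$,
\begin{equation}\label{eq:R}
0\le R\le\min\{1-x/x_1,\exp(-tx)\},\qquad 1-R\le\min(1,tx).
\end{equation}
The vector to be bounded is $E=A^{1/2}(\hb-u)=\nu+\zeta-Ry=(1-R)(\nu+\zeta)-Rf$.

\emph{Case 1: $t\ge300^{-2}$.} Let $\lo=(0,x_1]$ and $\hi=(x_1,\infty)$. Taking $P=R/(x_1-x)$ in \eqref{eq:orth} gives
\[
\int_\hi R^2y^2\le\int_\hi\frac{xR^2}{x-x_1}y^2=\int_\lo\frac{xR^2}{x_1-x}y^2\le\int_\lo R(1-R)y^2,
\]
because $xR/(x_1-x)\le x/x_1\le1-R$ on $\lo$. On $\hi$ we apply $(v_1+v_2)^2\le\frac43v_1^2+4v_2^2$. This yields $\|E\|\le\Phi(\nu+\zeta,f)$, where $\Phi$ is the seminorm defined by
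\[
\Phi(g,f)^2=\int_\lo\{(1-R)g-Rf\}^2+4\int_\lo R(1-R)(g+f)^2+\frac43\int_\hi g^2.
\]
Since $(1-R)^2+4R(1-R)=(1-R)(1+3R)\le4/3$, we have $\Phi(\nu,0)^2\le\frac43\|\nu\|^2$. By \eqref{eq:R}, $\Phi(\zeta,0)^2\le4\int\min(1,x)\zeta^2$ and $\Phi(0,f)^2\le4\int\exp(-tx)f^2$. The triangle inequality proves the first bound in \eqref{eq:stab}.

\emph{Case 2: $t<300^{-2}$.} Now let $\lo=(0,300]$ and $\hi=(300,\infty)$. We claim that
\begin{equation}\label{eq:jump}
\int_\hi R^2y^2\le5\cdot300^{-2}\int_\lo xy^2.
\end{equation}
If $K=K^*$, then $Ry=0$ and the claim holds. Otherwise let $x_1'<\dots<x_{K+1}'$ be the eigenvalues of $T_{K+1}$. Interlacing gives $x_{j+1}'\ge x_j$, while $\sum_j1/x_j'>1$ by \eqref{eq:rule}. Therefore $x_1'<2$. The polynomial $P=\prod_{j\ge2}(1-x/x_j')$ has degree $K$ and takes values in $[0,1]$ on $\lo$. Relation \eqref{eq:orth} for $K+1$ components reads $\int x(x-x_1')P^2y^2=0$, so
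\[
300\cdot298\int_\hi P^2y^2\le2\int_\lo xy^2.
\]
By minimality of $R$, $\int_\hi R^2y^2\le\int_\hi P^2y^2+\int_\lo(1-R^2)y^2$. Since $1-R^2\le2tx$ on $\lo$, \eqref{eq:jump} follows. Consequently,
\[
\|E\|\le\|(1-R\mathbf 1_\lo)(\nu+\zeta)\|+\|\mathbf 1_\lo Rf\|+\|\mathbf 1_\hi Ry\|
\le\big(1+\sqrt{5/300}\big)\|\nu\|+C\rem,
\]
and $1+\sqrt{5/300}<2/\sqrt3$.

For the second bound in \eqref{eq:stab}, the part of $\hb-u$ with $x\ge1$ has norm at most $\|E\|$. For $x<1$, we have $\hb-u=x^{-1}(1-R)(x^{1/2}\nu+\xi)-Ru$, and both $x^{-1}(1-R)$ and $R$ lie in $[0,1]$. This part has norm at most $\|\nu\|+C\rem$.

For sharpness, take $\lambda=1$, $A=\operatorname{diag}(1,M)$, $y=(1,\{M(2M-3)\}^{-1/2})$, $\nu=(1,\sqrt2)$, $\xi=0$ and $u=A^{-1/2}(y-\nu)$. Then $K=1$ and $x_1=3/2$. As $M\to\infty$, we have $\rem\to0$ and $E\to(2/3,4\sqrt2/3)$. Thus $\|E\|\to2$, while $\|\nu\|=\sqrt3$.
\end{proof}

\section{Conditions}\label{sec:cond}

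Fix $L\ge1$, $s\ge0$ and $p>12$.
\begin{itemize}
\item[$C_1$.] The curves are i.i.d.\ Gaussian with $\mu_1\le1$, and $\beta=\Gamma^s\beta^\circ$ with $\|\beta^\circ\|\le L$.
\item[$C_2$.] The errors $e_i$ are independent of each other and of the curves, and each is symmetric and unimodal about zero. Moreover, $n^{-1}\sum_i\PP(|U_i|\le1/L)\le1/4$ and $n^{-1}\sum_i\PP(|U_i|\le L)\ge3/4$.
\item[$C_3$.] For every $j$, $1/L\le d_j\le L$ and $(\E\Lambda_j^p)^{1/p}\le L$, where
\[
\Lambda_j=\sum_i\min\{1,|S_{ij}(\ip{X_j}\beta+e_j)|\}.
\]
\item[$C_4$.] The function $\omega\ge0$ is even, equals one on $[0,1]$, and is nonincreasing on $[0,\infty)$. The function $\psi(t)=t\omega(t)$ is Lipschitz, is constant for large $t$, and satisfies $\psi(t)\ge(3-t)/2$ on $[1,3]$.
\end{itemize}

Condition $C_1$ is the usual source condition and allows curves of infinite rank. Condition $C_2$ fixes the scale of the noise and requires no moments.

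Condition $C_3$ limits the influence of one site on all the responses. The bounds on $d_j$ hold for nonnegative row-normalized $W$ and fixed $|\rho|<1$. The moment bound holds for all errors if $\rho=0$ or if $W$ is block diagonal with bounded blocks. For weights of finite range on $\mathbb Z^q$, the entries of $S$ decay exponentially, so logarithmic moments suffice and Cauchy errors are allowed. If $S$ has bounded absolute column sums, $p$ moments of the errors suffice.

Condition $C_4$ holds for Huber's weights with cut-off at least one. By concavity, it also holds for Hampel's redescending weights with first cut-off at least one and last cut-off at least three. This includes the customary values $(1.645,1.960,3.090)$ of Hoffmann et al.\ (2015), with or without the normal consistency factor $1.4826$.

\section{Consistency}\label{sec:cons}

From now on, $c$ and $C$ denote positive constants depending only on $L,s,p$ and $\omega$. Numerical constants are not optimized. For $\tau\in(0,1)$, define
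\[
N=\tr(\Gamma\Gamma_\lambda^{-1})+n^{12/p},\qquad\delta=\tau^{-1}\sqrt{N/n},\qquad\vartheta=\exp(-a^2/2400),
\]
and
\[
\mathcal E=\lambda^{s+1/2}+\delta+\sqrt{\epsilon\ell}+\lambda(\ell+\vartheta).
\]
The first three terms are the approximation, sampling and contamination errors. The last is dominated by the first when $s\le1/2$.

\begin{theorem}\label{thm:main}
Assume $C_1$--$C_4$. Let $a\ge C$, $\epsilon\log(1/\epsilon)\le\ell$ and $(\lambda+\delta)\log n+\epsilon+\ell\le c$. With probability at least $1-\tau$, the following statements hold for every $(\epsilon,\ell)$-contamination and every $k\ge0$.
\begin{itemize}
\item[(a)] $\|\hb_k-\bar d\beta\|_\lambda\le C\,(0.95^k+\mathcal E+\varpi)$.
\item[(b)] For some $d\in[\min_id_i,\max_id_i]$,
\[
\|\hb_{k+1}-d\beta\|_\lambda\le C\,\{\|\hb_{k+1}-\hb_k\|_\lambda+\mathcal E+(\lambda+\vartheta)\varpi\}.
\]
\item[(c)] The number of components $K=\dim\mathcal V_k$ satisfies $\sum_{j\le K}\mu_j^{-1}\le2/\lambda$.
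\end{itemize}
\end{theorem}

Part (a) needs no assumption that the algorithm converges. The term $\varpi$ vanishes when $\rho=0$, and also for toroidal lattices and equal groups with equal weights. For nonnegative row-normalized $W$ and fixed $|\rho|<1$, the series for $S$ gives $|d_i-1|=O(\max_{j,l}W_{jl})$. For inverse-distance weights on a square planar grid this is $O(n^{-1/2})$, so RFPLS then estimates $\beta$ itself.

Part (b) covers irregular weight matrices. If $s\le1/2$ and $a^2\ge2400\log n$, any run stopped because its increments are of order $\mathcal E$ is within $C\mathcal E$ of a positive multiple of $\beta$. This is analogous to the recovery of a slope direction under a misspecified link (Li and Duan, 1989).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $m=\lceil s+1/2\rceil$, $K_*=3K_m$, $B_0=2\cdot10^4K_*L^2$ and $B=10B_0$. These numbers are fixed first. We apply Lemma~\ref{lem:unif} with this $B$ to the finitely many pairs $(\varphi,v)$ used below. By Markov's inequality, there is an event of probability at least $1-\tau$ on which $D_0,D_1\le C\delta$ and $D_2\le C\delta\log n$ for these pairs, and on which, for all $h$ and all $J\subset\{1,\dots,n\}$,
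\begin{equation}\label{eq:design}
\Big|\frac1n\sum_i\ip h{X_i}^2-\|h\|_\Gamma^2\Big|\le C\delta\|h\|_\lambda^2,\qquad
\frac1n\sum_{i\in J}\ip h{X_i}^2\le C\Big(\frac{|J|}n\log\frac{3n}{|J|}+\delta^2\Big)\|h\|_\lambda^2.
\end{equation}
The rest of the argument is deterministic on this event. Expectations are computed for fixed parameter values, into which the current values of the algorithm are then substituted.

\emph{Step 1: the PLS spaces.} Whatever the weights, \eqref{eq:cont} and \eqref{eq:design} give $A\preceq\Gamma+\frac13\Gamma_\lambda$. By \eqref{eq:rule}, all eigenvalues of $T_K$ are at least $\lambda$. Hence $\lambda\|h\|^2\le\|h\|_A^2$ on $\mathcal K_K$, which implies
\begin{equation}\label{eq:equiv}
\|h\|_\lambda^2\le3\|h\|_\Gamma^2\qquad(h\in\mathcal V_k).
\end{equation}
By the min--max principle, the $j$th largest eigenvalue $x$ of $T_K$ satisfies $x\le\frac43\mu_j+\frac13\lambda\le\frac43\mu_j+\frac13x$. So $x\le2\mu_j$, and \eqref{eq:rule} gives (c).

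In Steps 2--4, write $\gamma=\hb_k$ and assume $\|\gamma\|_\lambda\le B_0$. Step 5 verifies this assumption by induction.

\emph{Step 2: the two medians.} Suppose $\mathcal V_k\ne\{0\}$, and let $M'=\sum_jh_j\otimes h_j/\sum_j\|h_j\|_\lambda^2$. Then $\tr(M'\Gamma_\lambda)=1$, and $\tr(M'\Gamma)\ge1/3$ by \eqref{eq:equiv}. The Gaussian quadratic form $Q=\ip{X_1}{M'X_1}$ satisfies
\[
\E\exp(1-300Q)\le\exp(1)\{1+600\tr(M'\Gamma)\}^{-1/2}<0.2.
\]
Use the bound on $D_0$ with $\varphi=1$ and $v(q)=\exp(-300q)$. It shows that the fraction of indices with $\ip{\tX_i}{M'\tX_i}\le1/300$ is at most $0.2+C\delta+\epsilon<1/2$. The score weights therefore have the form
\begin{equation}\label{eq:M}
\omega\big(\ip{\tX_i}{M\tX_i}^{1/2}\big),\qquad M\succeq0,\quad\tr(M\Gamma_\lambda)\le300/a^2\le1.
\end{equation}
If $\mathcal V_k=\{0\}$, this holds with $M=0$.

Next let $r_i=Y_i-\ip{X_i}\gamma$, $F(x)=n^{-1}\sum_i\PP(|r_i|\le x)$ and $\sigma=\med_i|\widetilde r_i|$. Each $r_i$ is the sum of the symmetric unimodal variable $U_i$ and an independent centred Gaussian variable with standard deviation at most $2B_0$. Hence $F$ is concave on $[0,\infty)$. Condition $C_2$, unimodality and Chebyshev's inequality give $F(1/L)\le1/4$ and $F(9B_0)\ge2/3$.

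Use the bound on $D_0$ with $v=1$ and a piecewise linear $\varphi$ equal to one on $[-1,1]$ and zero outside $[-1.01,1.01]$. It gives $1/L\le\sigma\le B$, and then $1/2\le F(1.01\sigma)+C\delta+\epsilon$. Since $F(1.01\sigma)\le1.01F(\sigma)$, we obtain $F(\sigma)\ge0.49$.

\emph{Step 3: the inherited error.} Lemma~\ref{lem:pop} now applies. Take $A_0,\kappa,\chi,d$ from it, and put $u=d\beta$ and $\Delta=\gamma-u$.

We compare $A$ with $A_0$, and $b-A\gamma=n^{-1}\sum_iw_i\widetilde r_i\tX_i$ with $-\kappa\Gamma\Delta$, in three stages. First replace the summands in $O$ by their clean versions. The change is bounded by \eqref{eq:cont}, \eqref{eq:design} and the Cauchy--Schwarz inequality, since weighted residuals are bounded by $\sigma\sup|\psi|$. Then pass to expectations, using $D_2$ with $\varphi=\omega$ and $D_1$ with $\varphi=\psi$, both with $v(q)=\omega(\sqrt q)$. This is allowed by \eqref{eq:M}. Finally remove the score weights by Lemma~\ref{lem:pop}(iv). With $\eta=C(\delta\log n+\ell+\vartheta)$, the result is
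\begin{gather}
-\eta\Gamma_\lambda\preceq A-A_0\preceq\eta\Gamma_\lambda,\label{eq:A}\\
\|\Gamma_\lambda^{-1/2}(b-A\gamma+\kappa\Gamma\Delta)\|\le C\{\delta+\sqrt{\epsilon\ell}+\vartheta(\|\Delta\|_\Gamma+\varpi)\}.\label{eq:b}
\end{gather}
In particular, $\frac15\Gamma_\lambda\preceq A+\lambda\preceq2\Gamma_\lambda$ and $\|h\|_{A_0}\le\|h\|_A+\sqrt\eta\|h\|_\lambda$.

The leading term of $b-Au=A\Delta+(b-A\gamma)$ is $(A_0-\kappa\Gamma)\Delta$. As $\kappa\Gamma\preceq A_0\preceq\Gamma$ and $\kappa\ge0.235$, we have $0\preceq A_0-\kappa\Gamma\preceq0.765A_0$. Therefore, for every $h$,
\[
|\ip h{b-Au}|\le0.765\|\Delta\|_{A_0}\|h\|_A+C\{\sqrt\eta\|\Delta\|_\lambda+\delta+\sqrt{\epsilon\ell}+\vartheta\varpi\}\|h\|_{A+\lambda}.
\]
By the Hahn--Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals, each dominated by one of them. Thus $b=Au+A^{1/2}\nu+\xi$, where
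\begin{equation}\label{eq:split}
\|\nu\|\le0.765\|\Delta\|_{A_0},\qquad
\|(A+\lambda)^{-1/2}\xi\|\le C\{\sqrt\eta\|\Delta\|_\lambda+\delta+\sqrt{\epsilon\ell}+\vartheta\varpi\}.
\end{equation}

\emph{Step 4: the approximation error.} Let $H=\lambda(A+\lambda)^{-1}$ and $H_0=\lambda(\chi\Gamma+\lambda)^{-1}$. Condition $C_1$ gives $\|H_0^ju\|_\lambda\le C\lambda^{\min(j,s+1/2)}$ for $1\le j\le m$. The resolvent identity gives
\[
H^m-H_0^m=\sum_{j=0}^{m-1}H^j(A+\lambda)^{-1}(\chi\Gamma-A)H_0^{m-j}.
\]
By \eqref{eq:A} and Lemma~\ref{lem:pop}(ii), the operator $\Gamma_\lambda^{-1/2}(\chi\Gamma-A)\Gamma_\lambda^{-1/2}$ has norm at most $C\min(1,\eta+\|\Delta\|_\Gamma+\varpi)$. Since $H$ is a contraction in $\|\cdot\|_{A+\lambda}$,
\[
\|H^mu\|_{A+\lambda}\le C\lambda^{s+1/2}+C\lambda(\eta+\|\Delta\|_\Gamma+\varpi).
\]
Put $\mathcal E'=\mathcal E+(\lambda+\vartheta)\varpi$. Combining the last display with \eqref{eq:split} and $\lambda\log n\le1$, we find that the remainder in Theorem~\ref{thm:stab} obeys $\rem\le C\{(\sqrt\eta+\lambda)\|\Delta\|_\lambda+\mathcal E'\}$.

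\emph{Step 5: the recursion.} Let $\Delta^+=\hb_{k+1}-d\beta$ and $\eta'=C(\sqrt\eta+\lambda)$. Since $0.765\cdot2/\sqrt3<0.9$, Theorem~\ref{thm:stab} yields
\begin{align}
\|\Delta^+\|_\lambda&\le K_*\|\Delta\|_\Gamma+\eta'\|\Delta\|_\lambda+C\mathcal E',\label{eq:rec1}\\
\|\Delta^+\|_{A_0}&\le0.9\|\Delta\|_{A_0}+\eta'\|\Delta\|_\lambda+C\mathcal E'.\label{eq:rec2}
\end{align}
Dividing \eqref{eq:rec2} by $\sqrt\chi$ and using Lemma~\ref{lem:pop}(ii) and (iii), we get
\[
\|\Delta^+\|_\Gamma\le0.9\|\Delta\|_\Gamma+12L\varpi+3\eta'\|\Delta\|_\lambda+C\mathcal E'.
\]
Define $\|h\|_*=\|h\|_\Gamma+\|h\|_\lambda/(20K_*)$. For small $\eta'$, this inequality and \eqref{eq:rec1} give $\|\Delta^+\|_*\le0.95\|\Delta\|_*+12L\varpi+C\mathcal E'$. Since $|d-\bar d|\le3\varpi$ and $\|\beta\|_*\le2L$,
\begin{equation}\label{eq:rec}
\|\hb_{k+1}-\bar d\beta\|_*\le0.95\|\hb_k-\bar d\beta\|_*+24L\varpi+C\mathcal E'.
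\end{equation}
Choose $c$ small and the lower bound on $a$ large, so that $\eta'$ is small and $C\mathcal E'\le1$. We have $\varpi\le L$ and $\|\hb_0-\bar d\beta\|_*\le2L^2$. By induction, \eqref{eq:rec} gives $\|\hb_k-\bar d\beta\|_*\le500L^2$, and hence $\|\hb_k\|_\lambda\le B_0$, for every $k$. Iterating \eqref{eq:rec} proves (a).

For (b), let $z=\|\hb_{k+1}-\hb_k\|_\lambda=\|\Delta^+-\Delta\|_\lambda$. Since $\|\Delta\|_{A_0}\le\|\Delta^+\|_{A_0}+z$, inequality \eqref{eq:rec2} gives $\|\Delta^+\|_\Gamma\le C(z+\eta'\|\Delta^+\|_\lambda+\mathcal E')$. Insert this in \eqref{eq:rec1} and absorb the terms $\eta'\|\Delta^+\|_\lambda$ on the left.
\end{proof}

For explicit rates, let $n\to\infty$ with $L,s,p,\omega$ fixed, and suppose that $\mu_j\asymp j^{-\alpha}$ for some $\alpha>1$. Put
\[
\lambda_n=n^{-\alpha/\{\alpha(2s+1)+1\}},\qquad q_n=\lambda_n^{s+1/2}.
\]
For $\rho=0$, Gaussian errors and no outliers, $q_n$ and $\lambda_n^s$ are the minimax rates over $C_1$ in $\|\cdot\|_\Gamma$ and $\|\cdot\|$, respectively (Cardot and Johannes, 2010). Under contamination, a further prediction error of order $\epsilon$ is unavoidable, by the two-point argument of Chen et al.\ (2018) applied to the conditional law of the response.

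\begin{corollary}\label{cor:rate}
Assume $C_1$--$C_4$, $\mu_j\asymp j^{-\alpha}$, $p\ge12\{\alpha(2s+1)+1\}$ and $\varpi=O(q_n)$. Let $k\ge10\log n$ and $a\ge C$. If $s>1/2$, let also $a^2\ge2400\log n$. Take $\lambda=\lambda_n$, and suppose that a fraction $\epsilon\le c$ of the responses is replaced arbitrarily. Then
\begin{equation}\label{eq:rate}
\|\hb_k-\bar d\beta\|_\Gamma=O_P\big(q_n+\epsilon\sqrt{\log(1/\epsilon)}\big),
\end{equation}
and $\|\hb_k-\bar d\beta\|=O_P(\lambda_n^s)$ if $\epsilon=0$. RFPLS uses $O_P(\lambda_n^{-1/(\alpha+1)})$ components. In contrast, an estimator in the span of $K_n$ functions computed from the curves alone can attain $q_n$ uniformly over $C_1$ only if $K_n\gtrsim\lambda_n^{-1/\alpha}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $N\asymp\lambda_n^{-1/\alpha}$, so $\delta\asymp q_n$ for fixed $\tau$. By \eqref{eq:design}, vertical outliers satisfy \eqref{eq:cont} with $\ell=C\{\epsilon\log(1/\epsilon)+\delta^2\}$. Also $\lambda\ell=O(\epsilon+\delta)$ and $\lambda\vartheta=O(q_n)$. The upper bounds follow from Theorem~\ref{thm:main}(a) and (c).

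For the last assertion, the functions $\mu_j^{-1/2}\phi_j$, $j\le2K_n$, are orthonormal for $\|\cdot\|_\Gamma$. Their squared distances to any $K_n$-dimensional space lie in $[0,1]$ and sum to at least $K_n$. The law of the space does not depend on $\beta$, so for some fixed $j\le2K_n$ the distance is at least $1/2$ with probability at least $1/3$. For $\beta=\mu_j^s\phi_j$, the error is then at least $\bar d\mu_{2K_n}^{s+1/2}/2$. This forces $\mu_{2K_n}=O(\lambda_n)$.
\end{proof}

\section{Influence of leverage points}\label{sec:lev}

The score weights are intended to protect against outlying curves, but they see a curve only through the current PLS space. The next theorem quantifies the resulting loss and gives a remedy.

The remedy follows the resilience criterion of Steinhardt et al.\ (2018) and the covariate filtering of Pensia et al.\ (2020). For $I\subset\{1,\dots,n\}$, define
\[
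\mathfrak l(I)=\max_{J\subset I,\ |J|\le\epsilon n}\ \sup_{h\ne0}\ \frac{\sum_{i\in J}\ip h{\tX_i}^2}{\sum_{i\in I}\ip h{\tX_i}^2+n\lambda\|h\|^2}.
\]
\emph{Screening} selects a minimizer $\widehat I$ among sets of size $(1-\epsilon)n$ and replaces the remaining pairs by $(0,0)$.

\begin{theorem}\label{thm:lev}
In the setting of Corollary~\ref{cor:rate}, allow both curves and responses to be replaced. Fix $D>0$.
\begin{itemize}
\item[(a)] Suppose that $s>0$, that $\epsilon\le n^{-\iota}$ for some $\iota>0$, and that $\|\tX_i\|\le D$ for $i\in O$. With $\lambda=\max\{\lambda_n,\epsilon^{1/(s+1)}\}$,
\[
\|\hb_k-\bar d\beta\|_\Gamma=O_P\big(q_n+\epsilon^{(2s+1)/(2s+2)}\big).
\]
\item[(b)] Let $\rho=0$, let the errors be standard normal, and let $\epsilon\to0$ with $\epsilon\sqrt n\to\infty$. There are slopes satisfying $C_1$ such that, with probability tending to one, some contamination with $\|\tX_i\|\le D$ on $O$ gives
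\[
\|\hb_k-\beta\|_\Gamma\gtrsim\epsilon^{(2s+1)/(2s+2)}\qquad\text{for all }k,\ \lambda\text{ and }a.
\]
\item[(c)] If RFPLS is run after screening, with $\lambda=\lambda_n$, then \eqref{eq:rate} holds with no restriction on the outlying curves.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
(a) We may take $\ell=\epsilon\log(1/\epsilon)+\epsilon D^2/\lambda=O(\epsilon/\lambda)$, which tends to zero. Then $\mathcal E=O(q_n+\lambda^{s+1/2}+\epsilon/\sqrt\lambda)$, and Theorem~\ref{thm:main}(a) gives the bound.

(b) The outliers will cancel the weighted cross-covariance exactly. Let $j$ be the first index with $\mu_j^{s+1}\le\epsilon D/20$, and take $\beta=\mu_j^s\phi_j$. Then $\|\Gamma\beta\|\le\epsilon D/20$ and $\|\beta\|_\Gamma\asymp\epsilon^{(2s+1)/(2s+2)}$.

Replace the responses in $O=\{1,\dots,\epsilon n\}$ by $1/4$. The initial weights $w_i$ depend only on the responses. With probability tending to one, $\med_i|\tY_i|>1/4$, so $w_i=1$ on $O$. Replace every curve in $O$ by
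\[
\tX=-\frac4{\epsilon n}\sum_{i\notin O}w_iY_iX_i.
\]
Then $b=0$, so $\hb_1=0$ and $\mathcal V_1=\{0\}$. The algorithm has returned to its initial state, and $\hb_k=0$ for all $k$.

It remains to bound $\|\tX\|$. Write $X_i=Y_i\Gamma\beta/\operatorname{Var}(Y_i)+X_i'$, where the $X_i'$ are centred, i.i.d.\ and independent of $Y$. This gives $\|\tX\|\le4\epsilon^{-1}\{\|\Gamma\beta\|(1+o_P(1))+O_P(n^{-1/2})\}$, which is at most $D$ with probability tending to one.

(c) Put $\ell_0=\epsilon\log(1/\epsilon)+\delta^2$. By \eqref{eq:design}, an uncontaminated set of size $(1-\epsilon)n$ has $\mathfrak l\le C\ell_0\le1/2$, and hence so does $\widehat I$. Let $Q(h)=n^{-1}\sum_{i\in O\cap\widehat I}\ip h{\tX_i}^2$. Taking $J=O\cap\widehat I$ gives $Q(h)\le C\ell_0\{Q(h)+2\|h\|_\lambda^2\}$, so $Q(h)\le4C\ell_0\|h\|_\lambda^2$. The screened sample is therefore a $(2\epsilon,C\ell_0)$-contamination, for a larger $C$, and the proof of Corollary~\ref{cor:rate} applies.
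\end{proof}

\section{Conclusion}\label{sec:conc}

For Gaussian curves, RFPLS reaches the minimax rate from a zero start, tolerates heavy tails and vertical outliers, and needs fewer components than any principal component method. Its protection against leverage points is weaker than optimal unless the curves are screened. The following questions are not settled here.
\begin{enumerate}
\item[1)] The clean curves are assumed to be independent, centred and Gaussian. Theorem~\ref{thm:stab} needs none of this, but the lemmas in the Appendix do.
\item[2)] The score cut-off $a$ must be sufficiently large, and the choice of $\lambda$ uses $s$ and $\alpha$. Data-driven tuning remains to be studied.
\item[3)] When $\varpi$ is large, Theorem~\ref{thm:main}(b) certifies a run that has converged but does not prove that it converges.
\item[4)] We have not analysed the subsequent M-estimation of $\rho$ on the RFPLS scores.
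\item[5)] The screening step is a combinatorial search, and we do not give an efficient algorithm for it.
\end{enumerate}

\appendix

\section{Reweighting at the population level}

We use two facts about symmetric unimodal laws (Dharmadhikari and Joag-Dev, 1988). They are closed under convolution, so $U_i$ is symmetric unimodal. Each is also the law of a product $TV$, where $T\ge0$ and $V$ is independent of $T$ and uniform on $[-1,1]$. Note that $U_i$ is independent of $X_i$.

\begin{lemma}\label{lem:pop}
Assume $C_1$--$C_4$. Fix $\gamma\in\mathcal H$ and $\sigma\ge1/L$, put $r_i=Y_i-\ip{X_i}\gamma$, and suppose that $n^{-1}\sum_i\PP(|r_i|\le\sigma)\ge0.49$. Define
\[
A_0=n^{-1}\sum_i\E[\omega(r_i/\sigma)X_i\otimes X_i],\qquad g_0=n^{-1}\sum_i\E[\omega(r_i/\sigma)r_iX_i].
\]
There are $0.235\le\kappa\le\chi\le1$ and $d\in[\min_id_i,\max_id_i]$, with $|d-\bar d|\le3\varpi$, such that the following hold for $\Delta=\gamma-d\beta$.
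\begin{itemize}
\item[(i)] $g_0=-\kappa\Gamma\Delta$.
\item[(ii)] $\chi\Gamma\preceq A_0\preceq\min\{1,\chi+C(\|\Delta\|_\Gamma+\varpi)\}\,\Gamma$.
\item[(iii)] $\|\Delta\|_{A_0}\le\sqrt\chi\,\|\Delta\|_\Gamma+6L\varpi$.
\item[(iv)] Let $M\succeq0$ and $\tr(M\Gamma)\le300/a^2$. Inserting the factor $\omega(\ip{X_i}{MX_i}^{1/2})$ in the expectations changes $\ip h{A_0h}$ by at most $3\vartheta\|h\|_\Gamma^2$, and changes $\ip h{g_0}$ by at most $C\vartheta(\|\Delta\|_\Gamma+\varpi)\|h\|_\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
Let $\Delta_i=\gamma-d_i\beta$ and $Z_i=\ip{X_i}{\Delta_i}$, so that $r_i=U_i-Z_i$. Put
\[
\kappa_i=\E\psi'(r_i/\sigma),\qquad\pi_i=\E\omega(r_i/\sigma),\qquad\chi_i=\E[\omega(r_i/\sigma)Z_i^2]/\E Z_i^2,
\]
with $\chi_i=\pi_i$ if $\Delta_i=0$. Let $\kappa,\pi,\chi$ be their averages.

Writing $r_i/\sigma=TV$ in law and integrating over $V$, we get $\kappa_i=\E\omega(T)\in[0,1]$ and $\PP(|r_i|\le\sigma)=\E\min(1,1/T)$. Condition $C_4$ gives $\omega(t)\ge\frac32\min(1,1/t)-\frac12$. Hence $\kappa\ge\frac32\cdot0.49-\frac12=0.235$.

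Gaussian integration by parts gives $\E[\omega(r_i/\sigma)r_iX_i]=-\kappa_i\Gamma\Delta_i$. This proves (i) with $d=\sum_i\kappa_id_i/\sum_i\kappa_i$. By Jensen's inequality, $|d-\bar d|\le\varpi/\sqrt\kappa$, and so
\begin{equation}\label{eq:rms}
\Big\{n^{-1}\sum_i\|\Delta_i-\Delta\|_\Gamma^2\Big\}^{1/2}\le3L\varpi.
\end{equation}

The same integration by parts shows that $(\chi_i-\kappa_i)\E Z_i^2=\E[\omega(r_i/\sigma)U_iZ_i]$. By symmetry of $U_i$, this equals
\[
\tfrac12\E\big[U_iZ_i\{\omega((U_i-Z_i)/\sigma)-\omega((U_i+Z_i)/\sigma)\}\big]\ge0.
\]
Thus $\kappa_i\le\chi_i$; when $\Delta_i=0$, use $\psi'\le\omega$ instead. The function $z\mapsto\E\omega((U_i-z)/\sigma)$ is nonincreasing in $|z|$, so its value at $Z_i$ is negatively correlated with $Z_i^2$. Thus $\chi_i\le\pi_i\le1$. Comparing $\omega(r_i/\sigma)$ with $\omega(U_i/\sigma)$ gives $\pi_i-\chi_i\le C\|\Delta_i\|_\Gamma$.

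Split $\ip h{X_i}$ into a multiple of $Z_i$ and an independent remainder. This shows that $\|h\|_{(i)}^2:=\E[\omega(r_i/\sigma)\ip h{X_i}^2]$ lies between $\chi_i\|h\|_\Gamma^2$ and $\pi_i\|h\|_\Gamma^2$, and equals the former when $h=\Delta_i$. In particular,
\[
\|\Delta\|_{(i)}\le\sqrt{\chi_i}\|\Delta\|_\Gamma+2\|\Delta_i-\Delta\|_\Gamma.
\]
Averaging and using \eqref{eq:rms} gives (ii) and (iii).

For (iv), assume $M\ne0$, and let $Q=\ip{X_i}{MX_i}$ and $v=\omega(\sqrt Q)$. Jensen's inequality gives $\E\exp\{Q/(4\E Q)\}\le\sqrt2$, so $\PP(v<1)\le\sqrt2\,\vartheta^2$. By Cauchy--Schwarz, $\E[(1-v)\ip h{X_i}^2]\le3\vartheta\|h\|_\Gamma^2$. Since $\psi(U_i/\sigma)$ is centred and independent of $X_i$,
\[
\E[(1-v)\sigma\psi(r_i/\sigma)\ip h{X_i}]=\E[(1-v)\sigma\{\psi(r_i/\sigma)-\psi(U_i/\sigma)\}\ip h{X_i}].
\]
The right side is at most $C\vartheta\|\Delta_i\|_\Gamma\|h\|_\Gamma$ in absolute value, and \eqref{eq:rms} completes the proof.
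\end{proof}

The same calculation shows why a fixed number of components cannot be handled by comparison with classical PLS.

\begin{proposition}\label{prop:fisher}
Assume $C_1$--$C_4$ with $\rho=0$. Let $\beta_K\ne\beta$ be the $K$-component PLS slope of $(\Gamma,\Gamma\beta)$, where $K\ge1$. For no $\sigma>0$ is $\beta_K$ a fixed point of population PLS reweighted by $\omega(r_i/\sigma)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
Take $\gamma=\beta_K$ above. The vector $g=\Gamma(\beta-\beta_K)\ne0$ is orthogonal to $\beta_K$ and to $\Gamma\beta$. So $\ip{X_i}{\beta_K}$ is independent of $r_i$, and $A_0\beta_K=\pi\Gamma\beta_K$. The weighted cross-covariance is
\[
b_0=A_0\beta_K+\kappa g=\pi\Gamma\beta-(\pi-\kappa)g.
\]
At a fixed point, $b_0-A_0\beta_K$ is orthogonal to $b_0$. Here their inner product is $-\kappa(\pi-\kappa)\|g\|^2$. Since $r_i$ has a positive density, $\pi_i-\kappa_i=-\E[(r_i/\sigma)\omega'(r_i/\sigma)]>0$. That density is a Gaussian convolution of a symmetric unimodal law, so it is strictly decreasing on $(0,\infty)$. Hence $\PP(T\le1)>0$ and $\kappa_i>0$. The inner product is therefore nonzero.
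\end{proof}

\section{Uniform convergence}

We use the following known inequalities. Let $\xi_1,\dots,\xi_k$ be i.i.d.\ centred Gaussian elements whose covariance has norm at most one and trace at most $N\ge1$. Let $\varsigma_i$ and $\varsigma_{il}$ be independent random signs.
\begin{itemize}
\item[(F1)] $\E\|\sum_i(\xi_i\otimes\xi_i-\E\xi_i\otimes\xi_i)\|\le C(\sqrt{kN}+N)$ (Koltchinskii and Lounici, 2017). By desymmetrization, the same bound holds for $\E\|\sum_i\varsigma_i\xi_i\otimes\xi_i\|$.
\item[(F2)] With probability at least $1-\exp(-x)$, $\|\sum_i\xi_i\otimes\xi_i\|^{1/2}\le\sqrt k+\sqrt N+\sqrt{2x}$. This is Chevet's inequality combined with Gaussian concentration.
\item[(F3)] If $|f_i(\theta)-f_i(\theta')|\le\|g_i(\theta)-g_i(\theta')\|$ for vector-valued $g_i$, then $\E\sup_\theta\sum_i\varsigma_if_i(\theta)\le\sqrt2\,\E\sup_\theta\sum_{i,l}\varsigma_{il}g_{il}(\theta)$ (Maurer, 2016).
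\end{itemize}

\begin{lemma}\label{lem:unif}
Assume $C_1$--$C_3$ and $\delta_0:=\sqrt{N/n}\le1$. Let $\varphi$ be bounded and Lipschitz with $t\varphi'(t)$ bounded, and let $v:[0,\infty)\to[0,1]$ be nonincreasing and Lipschitz. Put
\[
F_i=\varphi\Big(\frac{Y_i-\ip{X_i}\gamma}\sigma\Big)v(\ip{X_i}{MX_i}),\qquad
D_j=\sup\Big|\frac1n\sum_i\big\{F_i\ip h{X_i}^j-\E F_i\ip h{X_i}^j\big\}\Big|.
\]
The supremum is over $\|h\|_\lambda\le1$, $\|\gamma\|_\lambda\le B$, $\sigma\in[1/B,B]$, and $M\succeq0$ with $\tr(M\Gamma_\lambda)\le1$. With constants that may also depend on $B,\varphi,v$,
\[
\E D_0+\E D_1\le C\delta_0,\qquad\E D_2\le C\delta_0\log n.
\]
Moreover, $\E\sup_{\|h\|_\lambda\le1}|n^{-1}\sum_i\ip h{X_i}^2-\|h\|_\Gamma^2|\le C\delta_0$ and $\E V_n\le CN$, where
\[
V_n=\max_{J\subset\{1,\dots,n\}}\Big\{\sup_{\|h\|_\lambda\le1}\sum_{i\in J}\ip h{X_i}^2-15|J|\log(3n/|J|)\Big\}.
\]
\end{lemma}

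\begin{proof}[Proof of Lemma~\ref{lem:unif}]
The covariance of $\bar X_i=\Gamma_\lambda^{-1/2}X_i$ has norm at most one and trace at most $N$. The covariance bound is therefore (F1). Applying (F2) with $x=2|J|\log(3n/|J|)+z$ and taking a union bound gives $\PP(V_n>3N+6z)\le\exp(-z)$. So $\E V_n\le CN$.

Let $G_i=\ip{X_i}\beta/\|\beta\|_\Gamma$; if $\beta=0$, use $\phi_1$ in place of $\beta$. Write $X_i=G_ig+X_i^\perp$, with $X_i^\perp$ independent of $G_i$. Let $\mathcal G$ be generated by all the $G_i$ and $e_i$. Then $Y$ is $\mathcal G$-measurable, and the $X_i^\perp$ are i.i.d.\ given $\mathcal G$. Put $\Xi=1+n^{-1}\sum_iG_i^6$. Steps 1 and 2 bound the deviation from the conditional mean given $\mathcal G$. Step 3 bounds the deviation of the conditional mean from the mean.

\emph{Step 1: a fixed multiplier.} By conditional symmetrization, it suffices to bound the expected supremum of $|n^{-1}\sum_i\varsigma_iF_i\ip h{X_i}^j|$. Fix $h$ with $\|h\|_\Gamma=1$, and put $\zeta_i=\ip h{X_i}$ and
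\[
Z(h)=\sup_{\gamma,\sigma,M}\Big|n^{-1}\sum_i\varsigma_i\zeta_iF_i\Big|.
\]
There are standard normal variables $G_i'$, independent of $\mathcal G$, such that $\zeta_i$ is a combination of $G_i$ and $G_i'$ and
\[
\bar X_i=G_ig_1+G_i'g_2+X_i''.
\]
Here $\|g_1\|,\|g_2\|\le1$, and the $X_i''$ are i.i.d.\ Gaussian and independent of $(G,G',e)$. Condition on $(G,G',e)$, and let $\Upsilon=n^{-1}\sum_i(1+|G_i|+|G_i'|)^6$.

Setting $\zeta_i$ to zero whenever $|\zeta_i|>1/\delta_0$ changes $Z(h)$ by at most $C\delta_0\Upsilon$, so we may assume $|\zeta_i|\le1/\delta_0$. Uniformly in $Y_i$, the quantity $F_i$ is a bounded Lipschitz function of $(\ip{X_i}\gamma,\sigma,\ip{X_i}{MX_i})$. Subtract the process at one parameter value and apply (F3). The conditional mean of $nZ(h)$ is then at most
\[
C\Big(\sum_i\zeta_i^2\Big)^{1/2}+C\,\E\Big\|\sum_i\varsigma_i\zeta_i\bar X_i\Big\|+C\,\E\Big\|\sum_i\varsigma_i\zeta_i\bar X_i\otimes\bar X_i\Big\|.
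\]
The last norm is the operator norm, because of the trace constraint on $M$. In particular, the rank of $M$ plays no role.

Expand $\bar X_i$. Every resulting term, except the one in $X_i''\otimes X_i''$, has second moment at most $CnN\Upsilon$. For that term write $|\zeta_i|=\int_0^{1/\delta_0}\mathbf 1(|\zeta_i|>x)\,dx$. At most $n\Upsilon\min(1,x^{-4})$ indices have $|\zeta_i|>x$, so (F1) bounds its expected norm by
\[
C\int_0^{1/\delta_0}\big\{\sqrt{nN\Upsilon}\min(1,x^{-2})+N\big\}\,dx\le C\sqrt{nN\Upsilon}.
\]
Integrating over $G'$ and using homogeneity, we obtain, for every $h$,
\begin{equation}\label{eq:fixed}
\E[Z(h)\mid\mathcal G]\le C\Xi\delta_0\|h\|_\Gamma.
\end{equation}

The same argument with $\zeta_i=1$ handles $j=0$. For $j=2$, let $T=15\log(3n)$ and apply it with $\zeta_i=1$ to $F_i\min(\ip h{X_i}^2,T)$. This function is bounded by $CT$ and is $CT$-Lipschitz when $\ip h{X_i}$ is added as a fourth argument, so it contributes $CT\delta_0$. The truncation costs at most $CV_n/n$, since $\sum_i(\ip h{X_i}^2-T)_+\le V_n$.

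\emph{Step 2: the supremum over $h$ for $j=1$.} Given $\mathcal G$, resampling $(\varsigma_i,X_i^\perp)$ changes $Z(h)$ by at most $C(|\zeta_i|+|\zeta_i'|)/n$, where $\zeta_i'$ is the resampled multiplier. Symmetrize each martingale difference, as in Kontorovich (2014). Its conditional moment generating function at $x$ is at most
\[
\E[\cosh(Cx\zeta_i/n)\mid\mathcal G]\le\exp\{Cx^2(1+G_i^2)\|h\|_\Gamma^2/n^2\}.
\]
Together with \eqref{eq:fixed}, this gives, for $x>0$,
\[
\Psi(h):=\log\E[\exp\{xZ(h)\}\mid\mathcal G]\le C\Xi\big(x\delta_0\|h\|_\Gamma+x^2\|h\|_\Gamma^2/n\big).
\]

We now use Gaussian smoothing, as in Catoni and Giulini (2017). Restrict $h$ to the span of finitely many $\phi_l$, with $\|h\|_\lambda\le1$. Let $Q_h$ be the Gaussian law on that span with mean $h$ and covariance $\Gamma_\lambda^{-1}/N$. Then $\mathrm{KL}(Q_h\|Q_0)\le N/2$ and $\int\|h'\|_\Gamma^2\,dQ_h(h')\le2$. Convexity of $Z$ and the Donsker--Varadhan inequality give
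\[
xZ(h)\le\int\Psi\,dQ_h+N/2+\log\int\exp(xZ-\Psi)\,dQ_0.
\]
The last term does not depend on $h$ and has nonpositive conditional mean. Taking $x=\sqrt{nN}$ gives $\E[\sup_hZ(h)\mid\mathcal G]\le C\Xi\delta_0$. Monotone convergence removes the restriction to a finite span.

\emph{Step 3: spatial dependence.} The conditional mean of $F_i\ip h{X_i}^j$ is a function of $(G_i,Y_i)$, obtained by averaging over an independent copy $X^\perp$. For fixed $X^\perp$, the superlevel sets of
\[
x\mapsto v\big(\ip{xg+X^\perp}{M(xg+X^\perp)}\big)
\]
are intervals. This function is therefore an average of indicators of intervals. Expand $\ip h{xg+X^\perp}^j$ in powers of $x$. The event $|\ip\gamma{X^\perp}|>n$ contributes at most $C\Xi/n$. It remains to bound the expected supremum of $|n^{-1}\sum_i\{f(G_i,Y_i)-\E f(G_i,Y_i)\}|$ over the functions
\[
f(x,y)=\varphi\{(y-tx-z)/\sigma\}\,x^l\,\mathbf 1(x\in J),
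\]
where $|t|\le B$, $|z|\le n$, $\sigma\in[1/B,B]$, $l\in\{0,1,2\}$, and $J$ is an interval.

Fix $f$ and resample $(G_k,e_k)$. The $k$th summand changes by a quantity with bounded $L_p$ norm. For $i\ne k$, the $i$th summand changes by at most $C(1+G_i^2)\min(1,|Y_i-Y_i'|)$, where $Y_i'$ is the new response. Minkowski's inequality, conditionally on the two versions of $(G_k,e_k)$, bounds the $L_p$ norm of the total change by $C\{1+(\E\Lambda_k^p)^{1/p}\}\le C$. By Burkholder's martingale inequality, the centred average has $L_p$ norm at most $Cn^{-1/2}$.

Discretize $t,z,\sigma$ with mesh $1/n$, and restrict the endpoints of $J$ to the standard normal quantiles of orders $0,1/n,\dots,1$. There are at most $Cn^6$ resulting functions, so the expected maximum over them is at most $Cn^{6/p-1/2}\le C\delta_0$.

Rounding $t,z,\sigma$ costs at most $C\Xi/n$. Let $n_*$ be the largest number of $G_i$ in one quantile cell, so that $\E n_*\le C\log n$. By Cauchy--Schwarz, rounding the endpoints costs at most $C(\Xi n_*/n)^{1/2}$. Its expectation is at most $C\sqrt{(\log n)/n}\le C\delta_0$. This completes the proof.
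\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babii, A., Carrasco, M. and Tsafack, I. (2024), `Functional partial least-squares: Adaptive estimation and inference', arXiv:2402.11134.

Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011), `Robust functional principal components: A projection-pursuit approach', \emph{The Annals of Statistics} \textbf{39}, 2852--2882.

Beyaztas, U., Mandal, A. and Shang, H. L. (2024), `Enhancing spatial functional linear regression with robust dimension reduction methods', arXiv:2410.19140.

Beyaztas, U. and Shang, H. L. (2022), `A robust functional partial least squares for scalar-on-multiple-function regression', \emph{Journal of Chemometrics} \textbf{36}, e3394.

Blanchard, G. and Kr\"amer, N. (2016), `Convergence rates of kernel conjugate gradient for random design regression', \emph{Analysis and Applications} \textbf{14}, 763--794.

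Cardot, H. and Johannes, J. (2010), `Thresholding projection estimators in functional linear models', \emph{Journal of Multivariate Analysis} \textbf{101}, 395--408.

Catoni, O. and Giulini, I. (2017), `Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression', arXiv:1712.02747.

Chen, M., Gao, C. and Ren, Z. (2018), `Robust covariance and scatter matrix estimation under Huber's contamination model', \emph{The Annals of Statistics} \textbf{46}, 1932--1960.

Delaigle, A. and Hall, P. (2012), `Methodology and theory for partial least squares applied to functional data', \emph{The Annals of Statistics} \textbf{40}, 322--352.

Dharmadhikari, S. and Joag-Dev, K. (1988), \emph{Unimodality, Convexity, and Applications}, Academic Press, Boston.

Finocchio, G. and Krivobokova, T. (2023), `An extended latent factor framework for ill-posed linear regression', arXiv:2307.08377.

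Hall, P. and Horowitz, J. L. (2007), `Methodology and convergence rates for functional linear regression', \emph{The Annals of Statistics} \textbf{35}, 70--91.

Hanke, M. (1995), \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, Harlow.

Hoffmann, I., Serneels, S., Filzmoser, P. and Croux, C. (2015), `Sparse partial robust M regression', \emph{Chemometrics and Intelligent Laboratory Systems} \textbf{149}, 50--59.

Huang, T., Saporta, G., Wang, H. and Wang, S. (2021), `A robust spatial autoregressive scalar-on-function regression with t-distribution', \emph{Advances in Data Analysis and Classification} \textbf{15}, 57--81.

Hucker, L. and Rei\ss, M. (2024), `Early stopping for conjugate gradients in statistical inverse problems', arXiv:2406.15001.

Hucker, L., Rei\ss, M. and Stark, T. (2025), `Comparing regularisation paths of (conjugate) gradient estimators in ridge regression', arXiv:2503.05542.

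Koltchinskii, V. and Lounici, K. (2017), `Concentration inequalities and moment bounds for sample covariance operators', \emph{Bernoulli} \textbf{23}, 110--133.

Kontorovich, A. (2014), `Concentration in unbounded metric spaces and algorithmic stability', in \emph{Proceedings of the 31st International Conference on Machine Learning}.

Li, K.-C. and Duan, N. (1989), `Regression analysis under link violation', \emph{The Annals of Statistics} \textbf{17}, 1009--1052.

Maurer, A. (2016), `A vector-contraction inequality for Rademacher complexities', in \emph{Algorithmic Learning Theory}, Springer, pp.~3--17.

Mutis, M., Beyaztas, U. and Shang, H. L. (2026), `Robust spatial scalar-on-function regression: A Fisher-consistent redescending M-estimation approach', arXiv:2605.00470.

Nemirovskii, A. S. (1986), `The regularizing properties of the adjoint gradient method in ill-posed problems', \emph{USSR Computational Mathematics and Mathematical Physics} \textbf{26}(2), 7--16.

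Pensia, A., Jog, V. and Loh, P.-L. (2020), `Robust regression with covariate filtering: Heavy tails and adversarial contamination', arXiv:2009.12976.

Preda, C. and Saporta, G. (2005), `PLS regression on a stochastic process', \emph{Computational Statistics \& Data Analysis} \textbf{48}, 149--158.

Serneels, S., Croux, C., Filzmoser, P. and Van Espen, P. J. (2005), `Partial robust M-regression', \emph{Chemometrics and Intelligent Laboratory Systems} \textbf{79}, 55--64.

Steinhardt, J., Charikar, M. and Valiant, G. (2018), `Resilience: A criterion for learning in the presence of arbitrary outliers', in \emph{9th Innovations in Theoretical Computer Science Conference}.

\endgroup
\end{document}
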